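# The Sample Complexity of SP Voting under Arbitrary Priors and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many voters are needed to recover the true ranking of $k$ out of $m$ alternatives when most voters may be wrong. The surprisingly popular (SP) algorithm asks each voter for a vote and for a prediction of another voter's vote. Hosseini, Mandal and Puhan analyzed its sample complexity for a uniform prior and a concentric mixture of Mallows models. We remove both assumptions. Suppose that the SP score of the truth exceeds all other scores by a factor $1+\gamma$, and that all vote probabilities are at least $\mu$. Our algorithm, *Swap-SP*, recovers the truth with probability $1-\delta$ from $O(\log(k!/\delta)/(\mu\gamma^2))$ voters, without knowing the model. This is optimal up to a universal constant, whereas the usual empirical SP score can require $\Omega(1/\mu^2)$ voters. The condition on $\mu$ can also be dropped. If a fraction $\theta$ of the voters is right, then $O(k!\log(k!/\delta)/(\theta\gamma^2))$ voters suffice outside a set of ground truths of small prior probability, and the factor $k!/(\theta\gamma^2)$ is necessary.

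## 1 Introduction

A large crowd with independent errors can be far more accurate than its members. Errors that come from a shared misconception do not cancel, however, and counting more votes only confirms the wrong answer.

The *surprisingly popular* (SP) algorithm of Prelec, Seung and McCoy [PSM17] was designed for this situation. Voters also predict how others will vote, and the algorithm selects the answer whose support most exceeds what was expected beforehand. Hosseini, Mandal, Shah and Shi [HMSS21] adapted it to rankings. Hosseini, Mandal and Puhan [HMP24] made it scalable by asking each voter about only $k\ll m$ alternatives.

The guarantee of [PSM17] needs no parametric model, but it concerns an infinite crowd. For finite crowds, Theorem 1 of [HMP24] states that $k!\sqrt{10k\log(2k/\delta)/\mu}$ voters suffice, where $\mu$ serves as a lower bound on the vote probabilities. Its proof assumes a uniform prior, a concentric mixture of two Mallows models, and an inequality between the parameters of the mixture. In that model the truth is already the most likely vote, so the theorem does not reach the case for which SP was designed. This leads to the following question.

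> *How many voters does SP voting need when the prior and the noise are arbitrary and unknown, and the majority may be wrong?*

**Our Contributions.** We give an algorithm, Swap-SP, that uses the same reports as the theorem of [HMP24]: one vote and one sampled prediction per voter. Our only assumption is that SP would single out the truth in an infinite crowd. Let $\gamma$ be the relative margin by which it does so, and let $K=k!$.

1. **A bound for every model** (Theorem 1). Swap-SP needs $O(\log(K/\delta)/(\nu\gamma^2))$ voters. Here $\nu\ge\mu$ is a version of $\mu$ that ignores rare votes and is always positive.
2. **A bound free of $\mu$ and $m$** (Corollary 1). For most ground truths, $O(K\log(K/\delta)/(\theta\gamma^2))$ voters suffice, where $\theta$ is the fraction of voters who are right.
3. **Lower bounds** (Theorem 2). The first bound is optimal up to a constant, even among rules that know the model and receive full prediction distributions. The second is optimal up to a factor $\log K$, and up to a constant if $\delta\le 1/K$. On its hard instances, votes alone do not suffice in a crowd of any size.

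The algorithm also retains the performance of classical voting rules in the setting of [HMP24]. There it needs $O(\log(k/\delta))$ voters for fixed mixture parameters (Corollary 2).

The rate stated in [HMP24] needs a correction, because no rule can achieve its $\sqrt{\log(1/\delta)}$ dependence (Section 4.2). With a valid concentration inequality, the same argument gives $O(\log(K/\delta)/(\mu^2\gamma^2))$. Theorem 1 improves this dependence on $\mu$ quadratically.

### 1.1 Related Work

**Information Elicitation.** The closest work is [HMP24] and its sequel [HMP25]. The sequel treats concentric Mallows and Plackett–Luce mixtures with several groups. It states a bound of $O(m!\sqrt{m\log(m/\delta)})$ for full rankings in the Mallows case, and notes that the sample complexity question was unexplored even for the basic SP algorithm. Schoenebeck and Tao [ST21] analyze an SP mechanism for finite crowds choosing between two alternatives. Kong et al. [KLZ+22] elicit a single answer as the prediction, and order the answers by the asymmetry of the answer–prediction matrix. We use the same asymmetry. Their model is a hierarchy of thinking types rather than a common prior.

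**Preference Aggregation.** Caragiannis, Procaccia and Shah [CPS13] showed that pairwise majorities recover a Mallows ranking from logarithmically many votes, and Corollary 2 uses their argument. Collas and Irurozki [CI21] study concentric Mallows mixtures without predictions.

**Pairwise Comparisons.** We reduce SP voting to finding the best item in a Bradley–Terry model [BT52]. That model has been analyzed on semi-random graphs [YCOM24] and on general graphs [HLX26, YM26]. In our problem the ratio between scores is unbounded, and the comparison graph need not be connected. We therefore use the classical conditional test for exponential families [LR05, Chapter 4], and the work lies in bounding its power. For this we borrow the method of random paths with small overlap from percolation [BPP98], detection [ACHZ08] and synchronization [AMM+18].

## 2 Model

Let $A$ be a set of $m$ alternatives. The ground truth $\pi^\star$ is a ranking of $A$ drawn from a prior $P$. Fix $T\subseteq A$ of size $k\ge2$, and let $\Sigma$ be the set of the $K=k!$ rankings of $T$. The letters $a,b,x,y,z$ denote elements of $\Sigma$. The goal is to find $\sigma^\star$, the restriction of $\pi^\star$ to $T$.

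When the ground truth is $\pi$, the voters observe independent rankings of $T$ from a distribution $f_\pi$. A *model* consists of $P$ and the family $(f_\pi)$, and both are arbitrary. The voters know the model and the algorithm does not. Unless we say otherwise, $\pi^\star$ is fixed with $P(\pi^\star)>0$, and $f=f_{\pi^\star}$.

Define
$$q(x)=\sum_\pi P(\pi)f_\pi(x),\qquad Q(x,y)=\sum_\pi P(\pi)f_\pi(x)f_\pi(y).$$
A voter who observes $x$ believes that another voter observes $y$ with probability $g(y\mid x)=Q(x,y)/q(x)$. The *SP score* is
$$V(x)=\frac{f(x)}{q(x)},$$
with $V(x)=0$ if $q(x)=0$. When $g$ is positive, $V(x)$ equals the prediction-normalized vote $f(x)\sum_y g(y\mid x)/g(x\mid y)$ of [PSM17].

### 2.1 Elicitation Format

Voter $i$ submits a *ballot* $(X_i,Y_i)$. The vote $X_i\sim f$ is her observed ranking, and the prediction $Y_i$ is one draw from $g(\cdot\mid X_i)$. If voters report whole distributions, the algorithm can make the draw itself. The $n$ ballots are independent, with law
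$$J(x,y)=f(x)\,g(y\mid x)=V(x)\,Q(x,y).\tag{1}$$

Our $g$ is the exact Bayesian prediction, as in [HMP25]. Equation (6) of [HMP24] conditions on the restricted ground truth instead. It also gives (1) with a symmetric $Q$, so Theorem 1 holds under either definition.

Theorem 1 and Corollary 1 use nothing about $\Sigma$ except its size. They therefore apply to top choices ($K=k$) and to approval sets of size $t$ ($K=\binom kt$), provided that predictions are conditioned on the reported vote.

## 3 Aggregation Algorithm for Partial Preferences

Since $Q$ is symmetric, a ballot that mentions $x$ and $y$ has $x$ as its vote with probability $V(x)/(V(x)+V(y))$. Each ballot is thus a Bradley–Terry comparison in which the vote beats the prediction, and the strengths are the SP scores. Two given rankings may never share a ballot, so we compare them through the other rankings.

**The Swap Test.** Let $N_x$ be the number of votes for $x$. A *swap* selects a set of ballots with $X_i\ne Y_i$, possibly empty, and exchanges the vote and the prediction on each. For $a\ne b$, a swap is *$(a,b)$-neutral* if it preserves $N_x$ for every $x\notin\{a,b\}$. Define
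$$\mathsf p(a,b)=\frac{\#\{(a,b)\text{-neutral swaps that do not decrease }N_a\}}{\#\{(a,b)\text{-neutral swaps}\}}.$$
For example, suppose the ballots are $(a,x_i)$ and $(x_i,b)$ for ten other distinct rankings $x_i$. A neutral swap reverses some of the ten chains $a\to x_i\to b$. Hence $\mathsf p(a,b)=2^{-10}$, although no ballot mentions both $a$ and $b$.

**Swap-SP.** The input is the list of ballots and $\delta\in(0,1)$. Put $L=\ln(8K/\delta)$.

1. Compute the Copeland ranking $\sigma_0$ of the votes, which orders the alternatives by their numbers of pairwise majority wins.
2. Say that $a$ *defeats* $b$ if $\mathsf p(a,b)\le e^{-L}$. Let $U$ be the set of undefeated rankings among $\sigma_0,X_1,\dots,X_n$. If $U$ is empty, return $\sigma_0$.
3. Let $\sigma_1$ be a member of $U$ with the most votes. If $\sigma_0\in U$ and $\sqrt{N_{\sigma_0}}\ge\sqrt{N_{\sigma_1}}-2\sqrt L$, return $\sigma_0$. Otherwise return $\sigma_1$.

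Ties are broken arbitrarily. The choice of Copeland matters only for Corollary 2.

## 4 Analysis of Sample Complexity

**Assumption 1 (margin $\gamma$).** For some $\gamma\in(0,1]$, we have $V(\sigma^\star)\ge(1+\gamma)V(x)$ for all $x\ne\sigma^\star$.

Such a $\gamma$ exists exactly when SP singles out $\sigma^\star$ in an infinite crowd. The parameter conditions of [HMP24, HMP25] are used there to argue that one can take $\gamma=1$.

Call $y$ a *contender* if $f(y)\ge f(\sigma^\star)/4$. Let $X,X'\sim f$ be independent. The *visibility* is the largest number $\nu$ such that
$$\Pr[g(X'\mid X)<\nu]\le\tfrac1{100}\qquad\text{and}\qquad \Pr[g(y\mid X)<\nu]\le\tfrac1{100}\ \text{ for every contender }y.\tag{2}$$
It is positive, because $Q(x,y)\ge P(\pi^\star)f(x)f(y)$. If all vote probabilities $f_\pi(y)$ are at least $\mu$, then $g\ge\mu$ and hence $\nu\ge\mu$.

**Theorem 1.** *Consider any model and any ground truth with margin $\gamma$ and visibility $\nu$. If*
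$$n\ \ge\ 2\cdot10^5\cdot\frac{\ln(8K/\delta)}{\nu\,\gamma^2},$$
*then Swap-SP returns $\sigma^\star$ with probability at least $1-\delta$. The same holds for a randomized implementation that runs in time polynomial in $n$, $k$ and $\log(1/\delta)$.*

The proof is in Appendix A. The swap test is exact in every model, so the truth is unlikely to be defeated. The main task is to show that $\sigma^\star$ defeats every other contender $b$. We construct a random chain of ballots from $\sigma^\star$ to $b$ that is hard to detect among $100/\nu$ genuine ballots. Reversing the chain moves one vote from $\sigma^\star$ to $b$ and preserves everything on which the test conditions. It follows that each group of $100/\nu$ voters multiplies our bound on the error by $1-\Omega(\gamma^2)$. The chains depend on the model, but they appear only in the analysis.

Because the voters are Bayesian, the visibility is rarely small.

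**Corollary 1.** *In any model and for any $\varepsilon\in(0,1)$, the ground truths with $\nu<\varepsilon f(\sigma^\star)/(400K)$ have prior probability at most $\varepsilon$. For every other ground truth with margin $\gamma$ and $f(\sigma^\star)\ge\theta$, Swap-SP succeeds with probability at least $1-\delta$ from*
$$O\!\left(\frac{K\log(K/\delta)}{\varepsilon\,\theta\,\gamma^2}\right)\ \text{voters.}$$

Next consider a concentric mixture of Mallows models. A voter belongs to group $j$ with probability $p_j$. She then draws a full ranking $\pi$ with probability proportional to $\phi_j^{d(\pi,\pi^\star)}$, where $\phi_j\in(0,1]$ and $d$ is the Kendall-Tau distance, and observes its restriction to $T$. Votes alone suffice here, and Swap-SP inherits the guarantee of pairwise majorities.

**Corollary 2.** *Take a uniform prior and a concentric mixture with $\eta=\sum_jp_j\frac{1-\phi_j}{1+\phi_j}>0$. For every $m$, $T$ and $\pi^\star$, Swap-SP returns $\sigma^\star$ with probability at least $1-\delta$ once $n\ge2\eta^{-2}\ln(k^2/\delta)$.*

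The Partial-SP algorithm of [HMP24] recovers a ranking of each subset in a collection $S$ and merges the results. A merging rule is *$t$-consistent* if it returns the true top $t$ alternatives whenever all its inputs are correct. Theorem 1 and a union bound give the following.

**Corollary 3.** *Suppose that each subset in $S$ has margin $\gamma$, has visibility at least $\nu$, and receives at least $2\cdot10^5\ln(8K|S|/\delta)/(\nu\gamma^2)$ ballots. Run Swap-SP on each subset with parameter $\delta/|S|$, and merge with a $t$-consistent rule. The result is the true top $t$ with probability at least $1-\delta$.*

### 4.1 Lower Bounds

**Theorem 2.** *Let $k\ge3$, $\gamma\in(0,1]$ and $\delta\in(0,1/4]$.*

*(a) For every $\mu\in(0,1/(4K)]$ there is a model in which all vote probabilities are at least $\mu$ and every ground truth has margin $\gamma$, such that any rule that succeeds with probability $1-\delta$ for every ground truth needs*
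$$n\ge\frac{\ln((K-2)/\delta)}{8\mu\gamma^2}.$$
*This holds even if the rule knows the model and receives the distributions $g(\cdot\mid X_i)$.*

*(b) Let $m\ge2k$ and $\theta\in(0,1/4]$. Suppose that, in every model, a rule succeeds with probability $1-\delta$ on all ground truths with margin $\gamma$ and $f(\sigma^\star)\ge\theta$, except for a set of prior probability at most $1/5$. Then*
$$n\ge\frac{(K-2)\ln(1/(4\delta))}{2\theta\gamma^2}.$$
*A rule that ignores the predictions cannot have this property for any $n$.*

### 4.2 Comparison with the Earlier Bound

For fixed parameters, the bound in Theorem 1 of [HMP24] is $O(\sqrt{\log(1/\delta)})$. To see that this is unattainable, take $m=k=2$, a fraction $1/3$ of experts with dispersion $1/100$, and non-experts with dispersion $1/2$. These values satisfy Assumption 1 of that paper. Each vote has probability at least $2/9$ under either ground truth, and the law of a prediction given the vote does not depend on the truth. The two error probabilities of any rule therefore sum to at least $(2/9)^n$, which forces $n=\Omega(\log(1/\delta))$.

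The discrepancy comes from Lemma 1 of [HMP24], where the deviation $\log(1/\delta)/n^2$ should be of order $\sqrt{\log(1/\delta)/n}$. If all vote probabilities are at least $\mu$, then $J\ge\mu^2$. The Chernoff bound then estimates every entry of $J$ to relative error $O(\gamma)$ from $O(\log(K/\delta)/(\mu^2\gamma^2))$ ballots, which repairs the concentration step.

The algorithm analyzed there maximizes the empirical score $\widehat f(x)\sum_y\widehat g(y\mid x)/\widehat g(x\mid y)$, and it cannot avoid the factor $1/\mu^2$. In the model of Theorem 2(a), some $y$ has $J(y,\sigma^\star)\le3\mu^2$. The empirical score of $\sigma^\star$ is thus undefined with probability at least $1-3n\mu^2$.

## 5 Discussion and Future Work

In the worst case over models, one sampled prediction per voter is as useful, up to a constant factor, as knowing the prior and the noise. Our optimality statements are of this minimax kind. Particular models can be much easier, as Corollary 2 shows, and we do not determine the best rate for each model. We have not optimized the constant in Theorem 1.

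The analysis relies on (1), and hence on a common prior and on predictions drawn conditionally on the vote. It does not cover voters who report their most likely prediction, or who use private information beyond their vote. Extending the bounds to such voters remains open.

## References

- [ACHZ08] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.
- [AMM+18] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 2018.
- [BPP98] I. Benjamini, R. Pemantle, Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.
- [BT52] R. Bradley, M. Terry. Rank analysis of incomplete block designs I. *Biometrika*, 1952.
- [CI21] F. Collas, E. Irurozki. Concentric mixtures of Mallows models for top-$k$ rankings: sampling and identifiability. *ICML*, 2021.
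- [CPS13] I. Caragiannis, A. Procaccia, N. Shah. When do noisy votes reveal the truth? *EC*, 2013.
- [CR51] D. Chapman, H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 1951.
- [HLX26] R. Han, Y. Luo, Y. Xu. Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
- [HMP24] H. Hosseini, D. Mandal, A. Puhan. The surprising effectiveness of SP voting with partial preferences. arXiv:2406.00870, version of June 2024.
- [HMP25] H. Hosseini, D. Mandal, A. Puhan. Surprisingly popular voting with concentric rank-order models. *WWW*, 2025; arXiv:2411.08367.
- [HMSS21] H. Hosseini, D. Mandal, N. Shah, K. Shi. Surprisingly popular voting recovers rankings, surprisingly! *IJCAI*, 2021.
- [JSV04] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 2004.
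- [KLZ+22] Y. Kong, Y. Li, Y. Zhang, Z. Huang, J. Wu. Eliciting thinking hierarchy without a prior. *NeurIPS*, 2022.
- [LR05] E. Lehmann, J. Romano. *Testing Statistical Hypotheses*, 3rd edition. Springer, 2005.
- [MW96] M. Mihail, P. Winkler. On the number of Eulerian orientations of a graph. *Algorithmica*, 1996.
- [PSM17] D. Prelec, H. S. Seung, J. McCoy. A solution to the single-question crowd wisdom problem. *Nature*, 2017.
- [ST21] G. Schoenebeck, B. Tao. Wisdom of the crowd voting: truthful aggregation of voter information and preferences. *NeurIPS*, 2021.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [YCOM24] Y. Yang, A. Chen, L. Orecchia, C. Ma. Top-$K$ ranking with a monotone adversary. *COLT*, 2024.
- [YM26] Y. Yang, C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

## Appendix A: Missing Proofs

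We view a ballot $(x,y)$ as a directed edge, and record a profile by the array $\omega=(\omega_{xy})$ of its ballot counts. For distinct $a,b$ with $f(a),f(b)>0$, put
$$s=\ln\frac{V(a)}{V(b)},\qquad W=e^{-sN_a/2},\qquad Z=\Big((\omega_{xy}+\omega_{yx})_{x,y},\ (N_x)_{x\notin\{a,b\}}\Big).$$
Neutral swaps preserve $Z$, and $Z$ determines the number of voters. For $n$ voters, define
$$\rho(n)=\mathbb E\left[\frac{\mathbb E[W\mid Z]^2}{\mathbb E[W^2\mid Z]}\right]\in[0,1].$$
Minimizing a quadratic for each value of $Z$ gives
$$1-\rho(n)=\min_h\ \mathbb E\big[(1-h(Z)W)^2\big],\tag{3}$$
with the minimum attained at $h(Z)=\mathbb E[W\mid Z]/\mathbb E[W^2\mid Z]$.

### A.1 Proof of Theorem 1

We use Lemmas 1–4, which are proved in Sections A.2–A.4.

**The truth is undefeated.** A ranking $x$ with $f(x)=0$ receives no votes, so $\mathsf p(x,\sigma^\star)=1$. By Lemma 1(i), any other $x\neq\sigma^\star$ defeats $\sigma^\star$ with probability at most $e^{-L}$. Hence $\sigma^\star$ is defeated with probability at most $Ke^{-L}=\delta/8$. This step holds for every $n$, and uses only that $\sigma^\star$ maximizes $V$.

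**The other contenders are defeated.** Let $a=\sigma^\star$, let $b\ne a$ be a contender, and put $n_0=100/\nu$. By the margin and by concavity on $[0,1]$,
$$1-e^{-s/2}\ge1-(1+\gamma)^{-1/2}\ge\gamma/4.$$
Lemmas 3 and 4 then give $\mathbb E\,\rho(\mathrm{Poi}(n_0))\le e^{-\gamma^2/256}$.

Let $M=\lceil512L/\gamma^2\rceil$. A $\mathrm{Poi}(Mn_0)$ variable is a sum of $M$ independent $\mathrm{Poi}(n_0)$ variables, so Lemma 2 gives
$$\mathbb E\,\rho(\mathrm{Poi}(Mn_0))\le e^{-M\gamma^2/256}\le e^{-2L}.$$
The hypothesis on $n$ implies $n\ge2Mn_0$. By Markov's inequality, $\mathrm{Poi}(Mn_0)\le n$ with probability at least $1/2$. Since $\rho$ is non-increasing, $\rho(n)\le2e^{-2L}$.

By Lemma 1(ii), $a$ fails to defeat $b$ with probability at most $2e^{-L}$. The sum over all contenders is at most $\delta/4$.

**The vote counts are accurate.** Let $\mathrm{kl}$ be the binary relative entropy. The Chernoff bound and the inequality $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$ show that, for every $n$,
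$$\big|\sqrt{N_x}-\sqrt{nf(x)}\big|\le\sqrt L\quad\text{for all }x\tag{4}$$
except with probability $2Ke^{-L}=\delta/4$.

**The output is correct.** Suppose that all three events hold. Since $\sigma^\star$ maximizes $V$, (1) and (2) give
$$f(\sigma^\star)=\sum_xJ(\sigma^\star,x)\ge\sum_xJ(x,\sigma^\star)\ge0.99\,\nu.$$
Thus $nf(\sigma^\star)>64L$. By (4), $\sigma^\star$ receives a vote, so $\sigma^\star\in U$. Any other $x\in U$ is not a contender, and therefore
$$\sqrt{N_{\sigma^\star}}-\sqrt{N_x}\ge\tfrac12\sqrt{nf(\sigma^\star)}-2\sqrt L>2\sqrt L.$$
Hence $\sigma_1=\sigma^\star$, and $\sigma_0$ is returned only if it equals $\sigma^\star$. The total failure probability is at most $5\delta/8$.

**Running time.** If $a$ or $b$ appears on no ballot, then $\mathsf p(a,b)=1$. This leaves at most $4n^2$ tests. For each of them, we count the neutral swaps separately for each of the at most $n+1$ resulting values of $N_a$.

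Such a value fixes, for every $x$, the number $d_x$ of votes that $x$ must receive from the ballots with $X_i\ne Y_i$. As in [MW96], the count reduces to a permanent. Form a square 0–1 matrix with one row for each of these ballots and $d_x$ columns for each $x$. An entry is $1$ when the ballot mentions the ranking. The permanent is the required count times $\prod_xd_x!$. If some $d_x$ is negative, the count is zero.

By [JSV04], the permanent of a nonnegative matrix can be approximated within a factor $1+\epsilon$, with probability $1-\delta'$, in time polynomial in its size, $1/\epsilon$ and $\log(1/\delta')$. We can therefore compute all values $\mathsf p(a,b)$ within a factor $3/2$, except with probability $\delta/16$. By Lemma 1, this multiplies each of the first two failure bounds by at most $3/2$. The total is at most $(\frac3{16}+\frac38+\frac14+\frac1{16})\delta<\delta$. ∎

### A.2 Properties of the Swap Test

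**Lemma 1.** *Let $\alpha\in(0,1)$.*

*(i) If $s\le0$, then $\Pr[\mathsf p(a,b)\le\alpha]\le\alpha$.*

*(ii) If $s\ge0$, then $\Pr[\mathsf p(a,b)>\alpha]\le\rho(n)/\alpha$.*

*Proof.* By (1), a sequence of ballots has probability $\prod_xV(x)^{N_x}\prod_iQ(X_i,Y_i)$. The statistic $Z$ determines the second product, the sum $N_a+N_b$, and all other $N_x$. Given $Z$, the probability of a sequence is therefore proportional to $e^{sN_a}$.

Let $c_j$ be the number of neutral swaps that result in $N_a=j$. It depends only on $Z$. A sequence with the given $Z$ is obtained by assigning the unordered pairs to the voters and then orienting them. Every assignment has exactly $c_j$ admissible orientations with $N_a=j$. Writing $\Phi(u)=\sum_jc_je^{uj}$, we obtain
$$\Pr[N_a=j\mid Z]=\frac{c_je^{sj}}{\Phi(s)},\qquad \mathsf p(a,b)=\frac{\sum_{j\ge N_a}c_j}{\Phi(0)}.$$

(i) Given $Z$, the event $\mathsf p(a,b)\le\alpha$ is an upper tail of $N_a$. Its mass under the weights $c_j/\Phi(0)$ is at most $\alpha$. Reweighting by the non-increasing function $e^{sj}$ cannot increase the probability of an upper tail.

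(ii) Let $j_1$ be the largest integer with $\sum_{j\ge j_1}c_j>\alpha\Phi(0)$. Then $\mathsf p(a,b)>\alpha$ exactly when $N_a\le j_1$. Two applications of Markov's inequality give
$$\alpha\le e^{-sj_1/2}\frac{\Phi(s/2)}{\Phi(0)},\qquad \Pr[N_a\le j_1\mid Z]\le e^{sj_1/2}\frac{\Phi(s/2)}{\Phi(s)}.$$
Multiplying them,
$$\alpha\Pr[\mathsf p(a,b)>\alpha\mid Z]\le\frac{\Phi(s/2)^2}{\Phi(0)\Phi(s)}=\frac{\mathbb E[W\mid Z]^2}{\mathbb E[W^2\mid Z]}.$$
Taking expectations completes the proof. ∎

**Lemma 2.** *We have $\rho(n_1+n_2)\le\rho(n_1)\rho(n_2)$. In particular, $\rho$ is non-increasing.*

*Proof.* Split the voters into groups of sizes $n_1$ and $n_2$, with statistics $(Z_1,W_1)$ and $(Z_2,W_2)$. Then $Z=Z_1+Z_2$ and $W=W_1W_2$. Allowing $h$ to depend on $(Z_1,Z_2)$ can only lower the minimum in (3). By independence, the lowered minimum equals $1-\rho(n_1)\rho(n_2)$. ∎

### A.3 Planting Lemma

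Let $\Gamma$ be a random simple directed path, let $\Gamma'$ be an independent copy, and let $\overline\Gamma$ be the reversal of $\Gamma$. For edge weights $\lambda$ that are positive along $\Gamma$, define the *overlap*
$$\mathrm{ov}_\lambda(\Gamma)=\mathbb E\prod_{e\in\Gamma\cap\Gamma'}\Big(1+\frac1{\lambda(e)}\Big),$$
where the product runs over the common directed edges.

**Lemma 3.** *Let $s\ge0$, $n_0>0$ and $\lambda=n_0J$. Let $\Gamma$ be a random simple path from $a$ to $b$, with $\lambda$ positive along $\Gamma$ and $\overline\Gamma$. If $\mathrm{ov}_\lambda(\Gamma)\le4$ and $\mathrm{ov}_\lambda(\overline\Gamma)\le4e^s$, then*
$$\mathbb E\,\rho(\mathrm{Poi}(n_0))\le1-\frac{(1-e^{-s/2})^2}{16}.$$

*Proof.* The argument follows the pattern of the Chapman–Robbins bound [CR51]. Take $\mathrm{Poi}(n_0)$ voters, independently of $\Gamma$. The counts $\omega_e$ are then independent Poisson variables with means $\lambda(e)$. Let $R(\omega)=1-h(Z)W$, with $h$ the minimizer in (3). Since $Z$ determines the number of voters,
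$$\mathbb E R^2=1-\mathbb E\,\rho(\mathrm{Poi}(n_0)).$$

Write $\omega+\Gamma$ for the profile with one extra ballot on each edge of $\Gamma$. The profiles $\omega+\Gamma$ and $\omega+\overline\Gamma$ have the same $Z$, because each interior vertex gains one vote in both. The first has one more vote for $a$ than the second. Consequently
$$R(\omega+\Gamma)-e^{-s/2}R(\omega+\overline\Gamma)=1-e^{-s/2}.\tag{5}$$

A Poisson variable $N$ with mean $u>0$ satisfies $\mathbb EF(N+1)=\mathbb E[F(N)N/u]$. Applying this on each edge of the path gives
$$\mathbb ER(\omega+\Gamma)=\mathbb E[R(\omega)H(\omega)],\qquad\text{where } H(\omega)=\mathbb E_\Gamma\prod_{e\in\Gamma}\frac{\omega_e}{\lambda(e)}.$$
The variable $\omega_e/\lambda(e)$ has mean $1$ and second moment $1+1/\lambda(e)$. Hence $\mathbb EH^2=\mathrm{ov}_\lambda(\Gamma)$, and Cauchy–Schwarz gives $|\mathbb ER(\omega+\Gamma)|\le2\sqrt{\mathbb ER^2}$. In the same way, $|\mathbb ER(\omega+\overline\Gamma)|\le2e^{s/2}\sqrt{\mathbb ER^2}$. Taking expectations in (5) yields $1-e^{-s/2}\le4\sqrt{\mathbb ER^2}$. ∎

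### A.4 Path Lemma

**Lemma 4.** *Suppose that $a=\sigma^\star$ maximizes $V$. Let $b\ne a$ be a contender, and let $n_0=100/\nu$. Then there is a random path that satisfies the hypotheses of Lemma 3.*

*Proof.* Let $\lambda'$ be obtained from $\lambda=n_0J$ by multiplying the weights of the edges leaving $b$ by $e^s$. Thus $\lambda'(b,x)=n_0V(a)Q(b,x)$. A simple path from $b$ contains exactly one such edge, so $\mathrm{ov}_\lambda(\overline\Gamma)\le e^s\,\mathrm{ov}_{\lambda'}(\overline\Gamma)$. It therefore suffices to bound $\mathrm{ov}_\lambda(\Gamma)$ and $\mathrm{ov}_{\lambda'}(\overline\Gamma)$ by $4$. By (1) and the maximality of $V(a)$,
$$\lambda(a,x)\ge\lambda(x,a),\qquad\lambda'(b,x)\ge\lambda(x,b),\qquad\lambda(x,y)\ge100f(x)\ \text{ if }g(y\mid x)\ge\nu.\tag{6}$$

We work within the support of $f$, and *mass* means $f$-probability. Call $x$ and $y$ *linked* if $g(y\mid x)\ge\nu$ and $g(x\mid y)\ge\nu$. By (2), two independent votes fail to be linked with probability at most $0.02$. Let $G$ be the set of $x$ such that

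- $g(a\mid x)\ge\nu$ and $g(b\mid x)\ge\nu$, and
- the rankings not linked to $x$ have mass at most $0.1$.

By (2) and Markov's inequality, $f(G)\ge1-0.02-0.2=0.78$.

**Case 1: some $x\in G$ has $f(x)\ge0.01$.** If $x\notin\{a,b\}$, take $\Gamma=(a,x,b)$. By (6), both edges of $\Gamma$ have $\lambda\ge1$, and both edges of $\overline\Gamma$ have $\lambda'\ge1$.

If $x\in\{a,b\}$, take $\Gamma=(a,b)$. By (6), one of $\lambda(a,b)$ and $\lambda(b,a)$ is at least $1$. Also $\lambda'(b,a)=\lambda(a,b)\ge\lambda(b,a)$, so $\lambda(a,b)$ and $\lambda'(b,a)$ are at least $1$. In both situations the overlaps are at most $4$.

**Case 2: every $x\in G$ has $f(x)<0.01$.** The set $G\setminus\{a,b\}$ has mass at least $0.76$. List it in decreasing order of $f$. Call the shortest initial segment of mass at least $0.37$ *heavy*, and call the rest *light*. The heavy rankings have mass less than $0.38$, so the light ones have mass at least $0.38$.

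Let $\xi<0.01$ be the least mass of a heavy ranking, and put $\ell=\lceil\log_2(1/\xi)\rceil$. Every light ranking has mass at most $\xi$, and
$$\ell\ge7,\qquad\ell\xi\le0.08,\qquad\ell^2\xi\le1.$$
The last two bounds hold because $\xi(1+\log_2(1/\xi))^i$ is increasing on $(0,0.01]$ for $i=1,2$.

*Construction.* Draw $x_1,\dots,x_\ell$ in order. Each $x_i$ is drawn from $f$ conditioned on three requirements:

- it is heavy if $i\in\{1,\ell\}$, and light otherwise;
- it differs from $x_1,\dots,x_{i-1}$;
- it is linked to $x_{i-1}$, if $i\ge2$.

The allowed set has mass at least $0.37-0.01-0.1$ at a heavy step, and at least $0.38-0.08-0.1$ at a light step. Both are at least $1/5$. Successive conditioning shows that, for any $I\subseteq\{1,\dots,\ell\}$ and any rankings $(z_i)_{i\in I}$,
$$\Pr[x_i=z_i\text{ for all }i\in I]\le\prod_{i\in I}5f(z_i).\tag{7}$$

Put $x_0=a$, $x_{\ell+1}=b$ and $\Gamma=(x_0,\dots,x_{\ell+1})$. Write $\beta_i=5f(x_i)$ for $1\le i\le\ell$, and $\beta_0=\beta_{\ell+1}=1$. All $\beta_i$ are at most $1$. By (6),
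$$\lambda(x_0,x_1)\ge20\beta_1,\qquad\lambda(x_i,x_{i+1})\ge20\beta_i\quad(1\le i\le\ell).\tag{8}$$
The reversed path, numbered from $b$ and weighted by $\lambda'$, has the same heavy–light pattern and also satisfies (7) and (8). We use only these properties, so it is enough to bound $\mathrm{ov}_\lambda(\Gamma)$.

*Decomposition into runs.* Fix $\Gamma$. Expanding the product gives
$$\mathbb E_{\Gamma'}\prod_{e\in\Gamma\cap\Gamma'}\Big(1+\frac1{\lambda(e)}\Big)=\sum_{F\subseteq\Gamma}\Pr[F\subseteq\Gamma']\prod_{e\in F}\frac1{\lambda(e)}.\tag{9}$$
An edge set $F$ splits into vertex-disjoint maximal runs $(x_i,\dots,x_j)$, where $0\le i<j\le\ell+1$. Call a run *anchored* if $i\le1$ or $j\ge\ell$.

An anchored run contains an endpoint of the path, an edge from a heavy to a light vertex, or an edge from a light to a heavy vertex. Each of these has only one possible position in $\Gamma'$. An anchored run can therefore occur in $\Gamma'$ only at its own position. Any other run has at most $\ell$ possible positions.

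Take a union bound over the positions, and apply (7) and (8). The term of $F$ in (9) is then at most the product of $w(i,j)$ over its runs, where $r=j-i$ and
$$w(i,j)=\begin{cases}20^{-r}\beta_j/\beta_1&\text{if }i=0,\\ 20^{-r}\beta_j&\text{if }i\ge1\text{ and the run is anchored},\\ \ell\cdot20^{-r}\beta_j&\text{if the run is not anchored}.\end{cases}$$

*Summation.* Suppose first that $i=0$. If $j<\ell$, then $\beta_j\le\beta_1$. If $j\ge\ell$, then $\beta_j/\beta_1\le1/\xi\le2^\ell\le2^r$. It follows that every anchored run has $w(i,j)\le10^{-r}$. There are at most four anchored runs of each length $r$.

A run that is not anchored ends at a light vertex, so $\beta_j\le5\xi$. There are at most $\ell$ such runs of length $r$, and their total weight is at most $5\ell^2\xi\cdot20^{-r}\le5\cdot20^{-r}$.

Thus (9) is at most
$$\prod_{i<j}\big(1+w(i,j)\big)\le\exp\Big(\sum_{r\ge1}\big(4\cdot10^{-r}+5\cdot20^{-r}\big)\Big)=\exp\Big(\frac49+\frac5{19}\Big)<4.$$
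Averaging over $\Gamma$ completes the proof. ∎

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\kappa(\pi)=\sum f_\pi(x)f_\pi(y)/g(y\mid x)$, where the sum is over the pairs with $Q(x,y)>0$. Then
$$\sum_\pi P(\pi)\kappa(\pi)=\sum_{x,y:\,Q(x,y)>0}q(x)\le K.$$
By Markov's inequality, $\kappa(\pi^\star)\le K/\varepsilon$ outside a set of prior probability at most $\varepsilon$. Fix such a $\pi^\star$, and put $v=\varepsilon f(\sigma^\star)/(400K)$. Since $\kappa(\pi^\star)=\mathbb E[1/g(X'\mid X)]$,
$$\Pr[g(X'\mid X)<v]\le v\,\kappa(\pi^\star)\le\frac{f(\sigma^\star)}{400}.$$
For a contender $y$, the left side is at least $f(y)\Pr[g(y\mid X)<v]$, and $f(y)\ge f(\sigma^\star)/4$. Both conditions in (2) therefore hold for $v$, so $\nu\ge v$. The second claim follows from Theorem 1. ∎

*Proof of Corollary 2.* Suppose that a ranking orders two alternatives opposite to $\pi^\star$. Exchanging them lowers its Kendall-Tau distance from $\pi^\star$ by at least one. We use this standard fact twice.

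First, a voter in group $j$ orders any given pair correctly with probability at least $1/(1+\phi_j)$. A random voter therefore does so with probability at least $(1+\eta)/2$. By Hoeffding's inequality, all pairwise majorities on $T$ are strictly correct except with probability $\binom k2e^{-n\eta^2/2}\le\delta/2$. In that case $\sigma_0=\sigma^\star$.

Second, let $x\ne\sigma^\star$, and obtain $x'$ by exchanging a pair that $x$ orders incorrectly. This exchange maps the full rankings extending $x$ bijectively to those extending $x'$, so $f(x)\le f(x')$. Since $x'$ is closer to $\sigma^\star$, iterating shows that $\sigma^\star$ maximizes $f$. By symmetry $q$ is uniform, so $\sigma^\star$ also maximizes $V$.

As shown in Section A.1, $\sigma^\star$ is then undefeated except with probability $\delta/8$, and (4) holds except with probability $\delta/4$. By (4), $\sqrt{N_{\sigma^\star}}\ge\sqrt{N_x}-2\sqrt L$ for all $x$. On these events Swap-SP returns $\sigma_0=\sigma^\star$. ∎

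### A.6 Proof of Theorem 2

**Part (a).** Fix $z\in\Sigma$. For each $x\ne z$, choose one full ranking extending $x$, and let $P$ be uniform on these $K-1$ rankings. When the truth extends $x$, let the vote distribution be
$$f_x(x)=(1+2\gamma)\mu,\qquad f_x(y)=\mu\ \ (y\notin\{x,z\}),\qquad f_x(z)=1-(K-1+2\gamma)\mu>\tfrac12.$$
Then $q(y)=\mu(1+2\gamma/(K-1))$ for $y\ne z$. Hence $V(z)=1$, and $V(y)<1$ for $y\notin\{x,z\}$. Since $K\ge6$,
$$V(x)\ge\frac{1+2\gamma}{1+0.4\gamma}\ge1+\gamma.$$

The law of a prediction given the vote does not depend on the truth, whether the prediction is a sample or a distribution. The relative entropy between one voter's reports under two truths $x$ and $x'$ is therefore
$$\mathrm{KL}(f_x\,\|\,f_{x'})=2\gamma\mu\ln(1+2\gamma)\le4\mu\gamma^2.$$
Fix $x'$. When the truth is $x'$, some $x\notin\{x',z\}$ is returned with probability at most $\delta/(K-2)$. When the truth is $x$, it is returned with probability at least $1-\delta$. The data processing inequality gives
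$$4n\mu\gamma^2\ge(1-\delta)\ln\frac{K-2}\delta-\ln2\ge\frac12\ln\frac{K-2}\delta.$$
The last step uses $\delta\le1/4$ and $(K-2)/\delta\ge16$.

**Part (b).** Fix $z\in\Sigma$ and a set $\Sigma'\subseteq\Sigma\setminus\{z\}$ of size $K-2$, which is even. We define one model for each $B\subset\Sigma'$ of size $(K-2)/2$. Let $u$ be the distribution on $\Sigma'$ that equals $(1+\gamma)u_0$ on $B$ and $u_0$ elsewhere. Then $u_0\le1/(K-2)\le1/4$.

To each ordered pair $(x,y)\in\Sigma'\times\Sigma'$, assign its own full ranking, with prior probability $u(x)u(y)$. This ranking extends whichever of $x,y$ has the smaller value of $u$, and extends $x$ in a tie. The assignment is possible because each element of $\Sigma$ is needed at most $2K$ times and has $m!/k!\ge2K$ extensions.

Write $\mathbf 1_x$ for the point mass at $x$. The vote distribution of the pair $(x,y)$ is $(1-2\theta)\mathbf 1_z+\theta\mathbf 1_x+\theta\mathbf 1_y$. A direct computation gives
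$$q=g(\cdot\mid z)=(1-2\theta)\mathbf 1_z+2\theta u,\qquad g(\cdot\mid x)=(1-2\theta)\mathbf 1_z+\theta\mathbf 1_x+\theta u\quad(x\in\Sigma').\tag{10}$$

Call $(x,y)$ *split* if exactly one of its members lies in $B$. For a split pair, the true ranking has vote share $\theta$ and score $1/(2u_0)\ge2$. The score of the other member is smaller by a factor $1+\gamma$. Also $V(z)=1$, and all remaining scores are zero. Thus every split pair has margin $\gamma$.

The split pairs are equally likely, and their total prior probability is $2(1+\gamma)/(2+\gamma)^2\ge4/9$. Since $1/5<2/9$, the rule succeeds with probability $1-\delta$ on more than half of the triples $(B,x,y)$ in which $(x,y)$ is split. The map $(B,x,y)\mapsto(B\triangle\{x,y\},x,y)$ matches these triples in pairs. Hence the rule succeeds with probability $1-\delta$ on both members of some matched pair.

These two instances have different correct answers and the same vote distribution. This already excludes rules that ignore the predictions. Let $u$ and $u'$ be their two distributions on $\Sigma'$. By (10) and the joint convexity of relative entropy, the relative entropy between their ballot laws is at most
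$$2\theta\,\mathrm{KL}(u\,\|\,u')=2\theta\gamma u_0\ln(1+\gamma)\le\frac{2\theta\gamma^2}{K-2}.$$
The Bretagnolle–Huber inequality [Tsy09, Chapter 2] states that the two error probabilities of any test between laws $\mathbb P$ and $\mathbb P'$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Therefore
$$2\delta\ge\frac12\exp\Big(-\frac{2n\theta\gamma^2}{K-2}\Big),$$
which is the stated bound. ∎
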